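\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Pt}{\wt{P}^\pi}
\newcommand{\para}[1]{\textbf{#1}~}

\title{Coverage Only Where the Model Is Wrong:\\ Off-policy Function Estimation with Locally Valid Side Information}
\author{Claude}
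\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Jiang (2022) showed that regularizing towards an approximate value function, or \emph{model}, relaxes the data coverage needed for off-policy function estimation. Their guarantee benefits from a model that is accurate where the error is measured. We consider a model that is accurate where the data is missing, a region the learner does not know. No data-independent regularizer can exploit such a model in general. We give an estimator that can, assuming only realizability of the value function and of the density ratio, which may be infinite. It needs coverage only on the state-action pairs where the model is wrong, and it adapts without tuning to the best trade-off between trusting the model and trusting the data. A lower bound shows that this trade-off, including its horizon dependence, is optimal for every joint distribution of the density ratio and the model's error. We also show that model errors must be charged at every visit to the uncovered region, although only the first visit matters for identification.
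\end{abstract}

\section{Introduction}
Estimating the value function $q^\pi$ of a target policy from offline data usually requires the data to cover everything the policy visits. Real datasets have holes, and the user often knows something about the values inside them. Failure states may be absent from the logs but easy to value, or a simulator may be reliable in a regime that was never recorded. Suppose this knowledge comes as a model $\wt q$ of $q^\pi$, with no indication of where it is valid.

Huang and Jiang \cite{HJ22} found that such a model can replace coverage. They estimate $q^\pi$ under a user-specified distribution $\nu$ by adding the regularizer $\frac12\|q-\wt q\|_{2,\nu}^2$ to the objective of marginalized importance sampling (MIS). In the notation of Section~\ref{sec:prelim}, their result is the following.

\begin{proposition}[\cite{HJ22}, informal]
Let $w_f^*=(I-\gamma\Pt)^{-1}(\nu\circ(q^\pi-\wt q))/d^D$. If $q^\pi\in\Q$ and $w_f^*\in\W$ for bounded classes $\Q,\W$, the regularized estimator satisfies $\|\wh q-q^\pi\|_{2,\nu}=O(n^{-1/4})$.
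\end{proposition}

The coverage requirement is that $w_f^*$ be bounded, and it disappears when the model is exact. However, $w_f^*$ depends on the model only on the support of $\nu$. Barring cancellations, an error at a starting pair forces the data to cover everything downstream of it, even if the model is perfect there. One experiment of \cite[Figure 2]{HJ22} uses a model that is informative only on the least-covered states, and it brings little benefit when the error is measured uniformly. Yet this is the case in which model and data should complement each other best. We therefore ask:
\begin{enumerate}[leftmargin=*]
\item \textit{Under only realizability, is it enough for the data to cover the state-action pairs where the model is wrong, when the learner does not know which pairs these are?}
\item \textit{When coverage and model accuracy both vary across the state space, what is the best achievable error?}
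\end{enumerate}

We answer both questions. Let $H$ be the effective horizon and $w_\nu^\pi\in[0,\infty]$ the density ratio of $\pi$ started from $\nu$. If $q^\pi\in\Q$ and $w_\nu^\pi\in\W$, our estimator satisfies, up to a $\log\log n$ term,
\begin{equation}\label{eq:intro}
\|\wh q-q^\pi\|_{2,\nu}\;\lesssim\;\inf_{K\ge1}\Big\{\beta(K)+\sqrt{KH^3\log(|\Q||\W|/\delta)/n}\Big\},
\end{equation}
where $\beta(K)$ is a tail average of the model's error on $\{w_\nu^\pi>K\}$ (Theorem~\ref{thm:main}). No coverage assumption is made. The bound is optimal for every prescribed joint law of the ratio and the error (Theorem~\ref{thm:lower}).

The problem is harder than its tabular version. There one can solve the Bellman equations on the covered region with $\wt q$ as boundary data, so only the first exit from that region matters. With function approximation the first-exit distribution cannot be learned, even if $w_\nu^\pi$ is known. As a result, model errors at later visits are costly, and the value class is needed even to estimate a single return (Theorem~\ref{thm:hidden}).

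\section{Related Works}
\para{Function estimation under realizability} Besides \cite{HJ22}, regularized Lagrangians give function-estimation guarantees in policy learning \cite{ZHHJL22} and instrumental-variable regression \cite{BKMNSU23}. These require a bounded dual solution. The closest recent result is due to van der Laan and Kallus \cite{LK25}, who learn $q^\pi$ from a realizable value class and a realizable ratio class, by first fitting the ratio \cite{LK26} and then reweighting Fitted-Q Evaluation. They assume a bounded ratio, and the related model-selection guarantee of \cite{LSK26} also assumes coverage. Coverage can be weakened when the value class extrapolates \cite{AHKJ26,LJ26}. We require no such structure, and the Bellman equations on the data need not identify $q^\pi$ within $\Q$.

\para{Insufficient coverage} Without coverage one can report an interval or a pessimistic value \cite{JH20,XCJMA21}. Clipped and coverage-stopped occupancies appear in \cite{HCJ23,AFJSX24,LK26}; the last of these obtains a lower bound on the return. Mehrabi and Wager \cite{MW24} truncate a doubly robust return estimator under tail conditions on the ratio. Our estimate of the whole function can be consistent when almost all of the target occupancy lies outside the support of the data.

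\para{Switching to a model} Using a model wherever the importance weight exceeds a threshold is the idea of the SWITCH estimator \cite{WAD17}, for return estimation in contextual bandits with known weights. Eq.\eqref{eq:intro} is a counterpart for function estimation in MDPs. Here the weights are unknown, and they are generally unidentifiable even on the covered region, since trajectories can leave it and return.

\para{Techniques} We compare candidates in pairs, following \cite{B06} and its analogues in RL \cite{XJ21,LSK26}, and choose the threshold by Lepski's method \cite{L91}. Our identification argument combines the stability of Bellman equations under the occupancy measure \cite{TV97} with the classical fact that a minimum of excessive measures is excessive. The factor $H^3$ is familiar from tabular analyses \cite{AMK13}. Theorem~\ref{thm:hidden} uses the hidden-subset device of \cite{FKSX22}.

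\section{Preliminaries}\label{sec:prelim}
We consider an MDP with a finite but arbitrarily large state-action space $\X$, rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. The target policy $\pi$ induces a transition matrix $P^\pi$ on $\X$, with transpose $\Pt$. The data consists of $n$ i.i.d.\ transitions $(x,r,x')$ with $x\sim d^D$, where the learner draws the action in $x'$ from $\pi$. The value function satisfies $q^\pi(x)=\E[r+\gamma q^\pi(x')\mid x]$.

The user supplies a model $\wt q:\X\to[0,H]$ and a distribution $\nu$ on $\X$. As in \cite{HJ22}, expectations under $\nu$ can be computed. The model's error is $e^\pi=q^\pi-\wt q$. The occupancy $d_\nu^\pi$ solves $d_\nu^\pi=(1-\gamma)\nu+\gamma\Pt d_\nu^\pi$, and $w_\nu^\pi=d_\nu^\pi/d^D$. We allow $d^D$ to vanish, and set $w_\nu^\pi=\infty$ wherever it does.

\para{Function Approximation} The learner has finite classes $\Q\subset[0,H]^\X$ and $\W\subset[0,\infty]^\X$.

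\para{Additional Notation} We write $\mu[h]=\sum_x\mu(x)h(x)$, $\|h\|_{2,\nu}^2=\nu[h^2]$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The elementwise product is $\circ$, and $\E_n$ is the average over the data.

\section{Value-function Estimation}\label{sec:value}
One might hope to answer the first question by designing a better regularizer. Call an estimator \emph{regularized} if it minimizes $F(q)+\Psi(q)$ over $\Q$, breaking ties in a fixed order. Here $F$ does not depend on the sample, and $\Psi$ depends on $q$ only through its TD errors on the sample. This includes the estimator of \cite{HJ22} with any regularizer, regularizing distribution and discriminator class.

\begin{proposition}\label{prop:reg}
There are two three-state MDPs sharing $(\nu,d^D,\wt q,\Q,\W)$ such that in each, $q^\pi\in\Q$, $w_\nu^\pi\in\W$, and $\wt q$ is exact on every reachable pair with $w_\nu^\pi>1$. For every $n$, every regularized estimator has error $\gamma H$ in one of them.
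\end{proposition}

The model should be enforced where the policy leaves the data, and this depends on the dynamics. Our estimator therefore learns where to regularize. Proofs for this section are in Appendix~\ref{app:value}.

\subsection{Estimator}
We work with a finite class $\U$ of rescaled weights $u:\X\to[0,3]$, and with levels $K\in\Kc:=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. The default choice is
\begin{equation}\label{eq:U}
\U=\{(w/K)\wedge3:\ w\in\W,\ K\in\Kc\}.
\end{equation}
Given $\delta\in(0,1)$, let
\[
L=\log\frac{3|\Kc||\Q||\U|}{\delta},\qquad \epsilon_K=\sqrt{\frac{KH^3L}{n}}.
\]
A \emph{candidate} $(q,u)\in\Q\times\U$ proposes to trust the model on $\{u>1\}$. Its inflow and its disagreement with the model are
\[
\iota_{u,K}=(1-\gamma)\nu+\gamma K\Pt(d^D\circ u),\qquad
\ell_K^{q,u}=\big((q-\wt q)^2-\epsilon_K^2\big)_+\,\I[u>1].
\]

\begin{definition}[Certificate]\label{def:cert}
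A function $u:\X\to[0,3]$ is a certificate at level $K$ if
\begin{enumerate}[label=(C\arabic*),nosep]
\item $\iota_{u,K}(x)\le Kd^D(x)u(x)$ whenever $u(x)<3$, and
\item $H\,\iota_{u,K}[\ell_K^{q^\pi,u}]\le\epsilon_K^2$.
\end{enumerate}
\end{definition}
Condition (C1) is a clipped, one-sided Bellman flow equation. Condition (C2) says that the model is accurate on the flow arriving at trusted pairs. A certificate plays the role that the dual solution $w_f^*$ plays in \cite{HJ22}.

\para{Intuition for identification} Suppose two candidates both satisfy (C1) and the Bellman equations on the data. They may trust the model in different places, and we cannot tell which weights are right. However, the inflow is monotone in $u$, so $m=u_1\wedge u_2$ also satisfies (C1). The difference $\Delta=q_1-q_2$ obeys $\Delta^2\le\gamma P^\pi\Delta^2$ on the data. Sum this against $Kd^D\circ m$ outside $T=\{u_1>1,u_2>1\}$ and apply (C1) to get
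\[
\|\Delta\|_{2,\nu}^2\le H\,\iota_{m,K}[\Delta^2\,\I_T].
\]
On $T$ \emph{both} candidates claim to be close to the same model. Since $\iota_{m,K}$ is below both inflows, the right side is small if each candidate satisfies its own version of (C2), which can be checked on data.

To get the optimal rate, we smooth the minimum and replace $\Delta^2$ by a Hellinger-type divergence. Their curvature absorbs the noise of the transitions.

\para{Pairwise tests} Fix $K$, candidates $(q_1,u_1)$ and $(q_2,u_2)$, and a transition $(x,r,x')$. Rescale values and targets into $[\frac14,\frac34]$ by
\[
v_i=\tfrac14+\tfrac{q_i}{2H},\qquad y_i=\tfrac14+\tfrac{r+\gamma q_i(x')}{2H},
\]
and write $v=(v_1,v_2)$, $y=(y_1,y_2)$. With $\sigma=2\epsilon_K^2/H^2$, define
\[
A(v)=\sqrt{v_1v_2}+\sqrt{(1-v_1)(1-v_2)},\qquad \Phi=A^{-2},\qquad b(x)=\big(\Phi(v(x))-1-\sigma\big)_+ .
\]
Let $T=\{u_1>1,u_2>1\}$ and $\bar b=b\,\I_{T^c}$. Let $\theta_1$ be $\frac{3u_2-u_1}{2(u_1+u_2)}$ clipped to $[0,1]$, with $\theta_1=\frac12$ if $u_1=u_2=0$. Put
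\[
\theta_2=1-\theta_1,\qquad p_i=\tfrac12(\theta_i+\theta_i^2),\qquad m=u_1p_1+u_2p_2,\qquad h_i=p_i\bar b.
\]
From now on $m$ denotes this smoothed minimum. The evidence against the first candidate is
\[
\xi_1=\log(1+z_1)+\alpha\log G_1,
\]
where, with functions evaluated at $x$ unless indicated,
\[
z_1=\frac{u_1}{9}\big(\gamma h_1(x')-h_1\big),\qquad
\alpha=\frac{m}{9}\,\Phi(v)\,\I[\bar b>0],\qquad
G_1=\frac{y_1\sqrt{\frac{v_2}{v_1}}+(1-y_1)\sqrt{\frac{1-v_2}{1-v_1}}}{A(v)}.
\]
The term $z_1$ tests the flow inequality. The term $G_1-1$ is a multiple of the TD error of $q_1$. Exchanging the candidates defines $z_2,G_2,\xi_2$; it swaps $h_1$ with $h_2$ and leaves $b,T,m,\alpha$ unchanged.

Let $\V_K$ be the set of candidates $(q_1,u_1)$ such that
\begin{align}
\frac{\nu[h_1]}{9HK}+\E_n[\xi_1]&\le\frac{2L}{n}\quad\text{for all }(q_2,u_2)\in\Q\times\U,\label{eq:test}\\
\wh R_K(q_1,u_1):=\nu[\ell_K^{q_1,u_1}]+\gamma HK\,\E_n\big[u_1(x)\,\ell_K^{q_1,u_1}(x')\big]&\le5\epsilon_K^2.\label{eq:frontier}
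\end{align}
The quantity $\wh R_K$ is our regularizer. Its distribution depends on the candidate's weights and on the observed next states.

\para{Output} Let $\wh K$ be the smallest $K\in\Kc$ for which $\bigcap_{K'\in\Kc,\,K'\ge K}\V_{K'}$ is nonempty. Return the value function $\wh q$ of any candidate in this intersection. If no such level exists, return $\wt q$.

\subsection{Finite-sample Guarantees}
\begin{assumption}[Realizability]\label{asm:real}
$q^\pi\in\Q$ and $w_\nu^\pi\in\W$.
\end{assumption}

We measure the model's error on poorly covered pairs by
\begin{equation}\label{eq:beta}
\beta(K)^2:=\max_{\lambda\le Hd_\nu^\pi}\lambda[Z_K]=\min_{\tau\ge0}\big\{\tau+H\,d_\nu^\pi[(Z_K-\tau)_+]\big\},\qquad Z_K:=(e^\pi)^2\,\I[w_\nu^\pi>K],
\end{equation}
where $\lambda$ ranges over probability distributions. These are the two standard formulas for the conditional value at risk \cite{RU02}: $\beta(K)^2$ is the mean of the top $1/H$ fraction of $Z_K$ under $d_\nu^\pi$. In particular $\beta$ is nonincreasing, and $\beta(K)^2\le\min\{\|Z_K\|_\infty,\,H\,d_\nu^\pi[Z_K]\}$.

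\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm:real}, with $\U$ as in Eq.\eqref{eq:U}, with probability at least $1-\delta$,
\[
\|\wh q-q^\pi\|_{2,\nu}\le24\inf_{K\ge1}\max\Big\{\beta(K),\ \sqrt{\frac{KH^3L}{n}}\Big\},\qquad L\le\log\frac{3|\Q||\W|(2+\log_2n)^2}{\delta}.
\]
\end{theorem}

The estimator needs no knowledge of $d^D$, $\beta$ or the best $K$. The theorem follows from a more general one, in which any certificate can replace the true ratio.

\begin{theorem}\label{thm:cert}
Suppose $q^\pi\in\Q$ and $\U$ contains a certificate at some level $K\in\Kc$. Then $\|\wh q-q^\pi\|_{2,\nu}^2\le272\,\epsilon_K^2$ with probability at least $1-\delta$.
\end{theorem}

For example, (C1) is also satisfied by the solution of $Ku=(\iota_{u,K}/d^D)\wedge3K$, the discounted analogue of the recursively clipped ratio of \cite{HCJ23}.

\subsection{On the Data Coverage Assumptions}
Two special cases make the coverage requirement explicit.

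\begin{corollary}\label{cor:cov}
In the setting of Theorem~\ref{thm:main}, the following hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $C\ge1$ and $w_\nu^\pi\le C$ wherever $\wt q\ne q^\pi$, then $\|\wh q-q^\pi\|_{2,\nu}\le24\sqrt{CH^3L/n}$.
\item If $\|w_\nu^\pi\circ e^\pi\|_\infty\le C$, with $\infty\cdot0=0$, then $\|\wh q-q^\pi\|_{2,\nu}\le24\max\{(CH^3L/n)^{1/3},(H^3L/n)^{1/2}\}$.
\end{enumerate}
\end{corollary}

Part (i) answers our first question. Part (ii) can be compared with \cite{HJ22}, who bound their coverage coefficient by $H\|w_\nu^\pi\|_\infty\|e^\pi\|_\infty$. The product of norms becomes the norm of the product, which can be small when $\|w_\nu^\pi\|_\infty=\infty$, and the rate is $n^{-1/3}$ in place of $n^{-1/4}$.

\begin{remark}[The uncovered region need not be modeled]
In part (i), it is enough that some $w\in\W$ has $w\wedge6C=w_\nu^\pi\wedge6C$, and that some $q\in\Q$ equals $q^\pi$ on $\{w_\nu^\pi\le2C\}$. Replace $\Q$ by $\{q\,\I[u\le1]+\wt q\,\I[u>1]:q\in\Q,u\in\U\}$, which at most doubles $L$. Then apply Theorem~\ref{thm:cert} with the power of two $K\in[C,2C)$. (The bound is trivial if $K\notin\Kc$.)
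\end{remark}

\begin{remark}[The two uses of a model are incompatible]
Theorem~\ref{thm:main} does not contain the guarantee of \cite{HJ22}, and no estimator has both. Let $\nu$ and $d^D$ be concentrated on $x_0$, which pays $0$ and moves to an absorbing state $g$. Let $\wt q(x_0)=0$ and $\wt q(g)=H$. If $g$ pays $0$, then $w_f^*=0$ and $q^\pi(x_0)=0$. If $g$ pays $1$, then $\beta(1)=0$ and $q^\pi(x_0)=\gamma H$. The data is the same in both cases.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
Apart from $H$, $L$ and $n$, the bound in Theorem~\ref{thm:main} depends only on the joint law of $(w_\nu^\pi,|e^\pi|)$ under $d_\nu^\pi$. We show that it is the right function of this law. Proofs for this section are in Appendix~\ref{app:lower}.

Let $\rho$ be any finitely supported law of a pair $(\bar w,\bar e)\in[2,\infty]\times[0,H]$. Define $\beta_\rho$ by Eq.\eqref{eq:beta}, with $(\rho,\bar w,\bar e)$ in place of $(d_\nu^\pi,w_\nu^\pi,e^\pi)$. An instance is \emph{dominated by $\rho$} if $x\sim d_\nu^\pi$ can be coupled with $(\bar w,\bar e)\sim\rho$ so that $w_\nu^\pi(x)\le\bar w$ and $|e^\pi(x)|\le\bar e$. On such instances $\beta\le\beta_\rho$. Since $\nu\le Hd_\nu^\pi$, the model itself has error at most $\beta_\rho(1)$.

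\begin{theorem}\label{thm:lower}
Fix any such $\rho$, any $\gamma\ge\frac12$ and integers $k,n\ge1$. There is a family of MDPs dominated by $\rho$, sharing $(\nu,d^D,\wt q,\Q,\W)$ and satisfying Assumption~\ref{asm:real} with $|\Q|\le2^k$ and $|\W|=1$, with the following property. For every estimator, on some member of the family, with probability at least $1/7$,
\[
\|\wh q-q^\pi\|_{2,\nu}\ge\frac1{64}\min\Big\{\beta_\rho(1),\ \inf_{K\ge1}\max\Big\{\beta_\rho(K),\sqrt{\frac{KH^3k}{n}}\Big\}\Big\}.
\]
\end{theorem}

Thus, for every $\rho$ and every budget on $\log(|\Q||\W|)$, either our estimator or the model itself is minimax optimal at constant confidence, up to constants and the $\log\log n$ term in $L$. A point mass $\rho$ with $\bar w\bar e=C$ and $\bar w\asymp(C^2n/(H^3k))^{1/3}$ shows that the cube root in Corollary~\ref{cor:cov}(ii) is sharp.

The term $\beta$ counts every visit to a poorly covered pair, although an exact model at the first uncovered pair already identifies $q^\pi$ under $\nu$. One might also expect the value class to be unnecessary when $\nu$ is a point mass, since under coverage the ratio alone gives $\nu[q^\pi]=H\,\E[w_\nu^\pi(x)\,r]$. Neither improvement is possible.

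\begin{theorem}\label{thm:hidden}
Let $\gamma^2\ge\frac23$ and $n\ge1$. For each of (a) and (b) below there is a family of MDPs with that property. Its members share $d^D$, $\wt q$, a point mass $\nu$, and the ratio $w_\nu^\pi$, which is at most $1$ on the support of $d^D$. Every estimator has error at least $H/9$, with probability at least $1/3$, on some member.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $q^\pi$ lies in a known class of two functions. The model is exact at the first pair outside the support of $d^D$ on every trajectory. With probability at least $1-3/H$, it is exact at all such pairs on the trajectory.
\item The model is exact at every pair outside the support of $d^D$, but no value class is given.
\end{enumerate}
\end{theorem}

\section{Discussion and Conclusion}
Under realizability, offline data needs to cover only the pairs where a given model is wrong, and Eq.\eqref{eq:intro} is the optimal trade-off between the two sources of information. The estimator never identifies the density ratio or the uncovered region. It uses only the minimum of two candidates' weights and the set on which both trust the model.

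Our results are statistical. The estimator enumerates pairs of candidates, and we do not know an oracle-efficient version. We have treated finite classes and exact realizability. Finally, the model's accuracy outside the support of the data cannot be verified from that data, so the bound is not a computable confidence radius.

\appendix

\section{Proofs for Section~\ref{sec:value}}\label{app:value}

\subsection{Proof of Theorem~\ref{thm:cert}}
Let $u^*\in\U$ be a certificate at level $K$. As $K$ increases, $\iota_{u^*,K}/K$ and $\ell_K^{q^\pi,u^*}$ do not increase, while $\epsilon_K^2/K$ is constant. Dividing (C1) and (C2) by $K$ shows that $u^*$ is a certificate at every higher level.

By Lemma~\ref{lem:survive} and a union bound, with probability at least $1-\delta$ we have $(q^\pi,u^*)\in\V_{K'}$ for all $K'\ge K$ in $\Kc$. Then $\wh K\le K$, so the returned candidate also belongs to $\V_K$. Lemma~\ref{lem:diam} gives the result.\qed

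The first two helper lemmas concern the functions used in the tests.

\begin{lemma}\label{lem:phi}
On $[\frac14,\frac34]^2$, the function $\Phi$ is convex, takes values in $[1,\frac43]$, and equals $1$ on the diagonal. Moreover,
\[
\tfrac14(q_1-q_2)^2\le H^2(\Phi(v)-1)\le\tfrac49(q_1-q_2)^2.
\]
\end{lemma}
\begin{proof}
$A$ is positive and concave, and $a\mapsto a^{-2}$ is convex and decreasing, so $\Phi$ is convex. Write $v_i=\sin^2\varphi_i$ with $\varphi_i$ between $30^\circ$ and $60^\circ$. Then $A(v)=\cos(\varphi_1-\varphi_2)$ and $v_1-v_2=\sin(\varphi_1-\varphi_2)\sin(\varphi_1+\varphi_2)$. Hence
\[
\Phi(v)-1=\tan^2(\varphi_1-\varphi_2)=\frac{(v_1-v_2)^2}{\sin^2(\varphi_1+\varphi_2)\cos^2(\varphi_1-\varphi_2)}.
\]
The squared tangent is at most $\frac13$. Both factors in the denominator lie in $[\frac34,1]$, and $v_1-v_2=(q_1-q_2)/(2H)$.
\end{proof}

\begin{lemma}\label{lem:min}
We have $m\le u_1\wedge u_2$ and $p_1+p_2\ge\frac34$, and $h_i=0$ wherever $u_i=3$. For any $x,x'$, with $\kappa=\theta_1(x')-\theta_1(x)$,
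\[
|p_i(x')-p_i(x)|\le\tfrac32|\kappa|,\qquad
\sum_{i=1}^2u_i(x)p_i(x')\ge m(x)+\tfrac12\big(u_1(x)+u_2(x)\big)\kappa^2.
\]
\end{lemma}
\begin{proof}
Let $p(\theta)=(\theta+\theta^2)/2$, which is $\frac32$-Lipschitz on $[0,1]$. The quadratic $\theta\mapsto u_1(x)p(\theta)+u_2(x)p(1-\theta)$ has second derivative $u_1(x)+u_2(x)$. Its minimum over $[0,1]$ is $m(x)$, attained at $\theta_1(x)$. This gives the last inequality, and its values at the endpoints give $m\le u_1\wedge u_2$. Next, $p_1+p_2=(1+\theta_1^2+\theta_2^2)/2\ge\frac34$. Finally, suppose $u_1(x)=3$. Either $x\in T$ and $\bar b(x)=0$, or $u_2(x)\le1$ and $\theta_1(x)=0$. In both cases $h_1(x)=0$, and $h_2$ is symmetric.
\end{proof}

\begin{lemma}[The truth survives]\label{lem:survive}
If $q^\pi\in\Q$ and $u^*\in\U$ is a certificate at level $K$, then $(q^\pi,u^*)\in\V_K$ with probability at least $1-\delta/|\Kc|$.
\end{lemma}
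\begin{proof}
Take $(q_1,u_1)=(q^\pi,u^*)$ and fix $(q_2,u_2)$. The Bellman equation gives $\E[y_1\mid x]=v_1(x)$, so $\E[G_1\mid x]=1$. The exponent $\alpha$ depends only on $x$ and lies in $[0,1]$. Jensen's inequality therefore gives $\E[G_1^\alpha]\le1$.

The function $h_1$ is nonnegative and vanishes where $u_1=3$. By (C1),
\[
\E[z_1]=\tfrac19\big(\gamma\Pt(d^D\circ u_1)-d^D\circ u_1\big)[h_1]\le-\frac{\nu[h_1]}{9HK}.
\]
By Cauchy--Schwarz,
\[
\E\exp(\xi_1/2)\le\big(\E[1+z_1]\;\E[G_1^\alpha]\big)^{1/2}\le\exp\Big(-\frac{\nu[h_1]}{18HK}\Big).
\]
Markov's inequality for the product over the sample shows that Eq.\eqref{eq:test} fails against this opponent with probability at most $\exp(-L)$.

For Eq.\eqref{eq:frontier}, let $Y=u^*(x)\ell_K^{q^\pi,u^*}(x')\in[0,3H^2]$. Since $\exp(a)\le1+2a$ on $[0,1]$, Markov's inequality gives $\E_n[Y]\le2\E[Y]+3H^2L/n$ except with probability $\exp(-L)$. In that case (C2) yields
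\[
\wh R_K(q^\pi,u^*)\le2H\,\iota_{u^*,K}[\ell_K^{q^\pi,u^*}]+3\epsilon_K^2\le5\epsilon_K^2.
\]
The total failure probability is at most $(|\Q||\U|+1)\exp(-L)\le\delta/|\Kc|$.
\end{proof}

The next lemma is the main step. It holds for every transition and makes no reference to the true MDP.

\begin{lemma}[Pointwise inequality]\label{lem:point}
For any two candidates and any $(x,r,x')$,
\[
\xi_1+\xi_2\ge-\frac\gamma7\,(u_1\wedge u_2)(x)\;b(x')\,\I_T(x').
\]
\end{lemma}
\begin{proof}
If $x\in T$, then $\alpha=0$ and $z_1,z_2\ge0$, so the claim holds. Assume $x\notin T$. Primes denote evaluation at $x'$, and unprimed functions are evaluated at $x$. Put
\[
t=m/9,\qquad c=\gamma\bar b',\qquad \zeta=\gamma b'\,\I_T(x'),\qquad D=c-b,\qquad E=D+\zeta=\gamma b'-b.
\]
Lemmas~\ref{lem:phi} and~\ref{lem:min} give $t\le\frac19$, $b,b'\in[0,\frac13]$, $|D|\le\frac13$ and $|z_i|\le\frac19$.

\emph{Flow terms.} We have $9z_i=u_ip_iD+u_i(p_i'-p_i)c$. By Lemma~\ref{lem:min} and $u_ic\le1$,
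\begin{align*}
z_1+z_2&\ge tD+\tfrac1{18}(u_1+u_2)\kappa^2c,\\
z_1^2+z_2^2&\le\tfrac2{81}\big(m^2D^2+\tfrac94(u_1^2+u_2^2)\kappa^2c^2\big)\le2t^2D^2+\tfrac1{18}(u_1+u_2)\kappa^2c.
\end{align*}
Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$,
\begin{equation}\label{eq:flow}
\log(1+z_1)+\log(1+z_2)\ge tD-\tfrac29tD^2.
\end{equation}

\emph{Bellman terms.} We claim that
\begin{equation}\label{eq:bell}
\alpha\log(G_1G_2)\ge-tE+\tfrac29tE^2.
\end{equation}
If $b=0$, then $\alpha=0$ and $E\in[0,\frac13]$, so the right side is nonpositive. Otherwise $\Phi(v)=1+\sigma+b$ and $\alpha=t\Phi(v)$. By Cauchy--Schwarz,
\[
G_1G_2\ge A(y)^2/A(v)^2=\Phi(v)/\Phi(y).
\]
Also $y=\gamma v'+(1-\gamma)(\frac14+\frac r2)(1,1)$. Convexity of $\Phi$ gives
\[
\Phi(y)\le\gamma\Phi(v')+1-\gamma\le1+\sigma+\gamma b'=\Phi(v)+E.
\]
Both $\Phi(v)$ and $\Phi(v)+E$ lie in $[1,\frac43]$, because $1+\sigma+b'=\max\{1+\sigma,\Phi(v')\}$ and $1+\sigma<\Phi(v)$. Taylor's theorem on this interval gives
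\[
\log(G_1G_2)\ge\log\Phi(v)-\log(\Phi(v)+E)\ge-\frac{E}{\Phi(v)}+\frac9{32}E^2.
\]
Multiplying by $\alpha=t\Phi(v)\ge t$ proves Eq.\eqref{eq:bell}.

\emph{Combining.} Add Eq.\eqref{eq:flow} and Eq.\eqref{eq:bell}, and use $E^2-D^2\ge2D\zeta\ge-\frac23\zeta$. This gives
\[
\xi_1+\xi_2\ge-\tfrac{31}{27}t\zeta\ge-\tfrac17m\zeta.
\]
The claim follows from $m\le u_1\wedge u_2$.
\end{proof}

\begin{lemma}[Survivors agree]\label{lem:diam}
For every dataset, any two candidates in $\V_K$ satisfy $\|q_1-q_2\|_{2,\nu}^2\le272\,\epsilon_K^2$.
\end{lemma}
\begin{proof}
Each candidate passes Eq.\eqref{eq:test} against the other. Add the two inequalities, apply $h_1+h_2\ge\frac34\bar b$ and Lemma~\ref{lem:point}, and multiply by $12H^3K$:
\[
H^2\nu[\bar b]\le48\epsilon_K^2+\tfrac{12}7\gamma HK\,\E_n\big[(u_1\wedge u_2)(x)\,H^2b(x')\,\I_T(x')\big].
\]
By Lemma~\ref{lem:phi}, $H^2b\le\big((q_1-\wt q)^2+(q_2-\wt q)^2-2\epsilon_K^2\big)_+$. Both $u_i$ exceed $1$ on $T$, so
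\[
H^2b\,\I_T\le\ell_K^{q_1,u_1}+\ell_K^{q_2,u_2}.
\]
Apply this to the empirical term above and to $\nu[b\,\I_T]$. By Eq.\eqref{eq:frontier},
\[
H^2\nu[b]\le48\epsilon_K^2+\tfrac{12}7\big(\wh R_K(q_1,u_1)+\wh R_K(q_2,u_2)\big)\le66\epsilon_K^2.
\]
Finally, Lemma~\ref{lem:phi} gives $(q_1-q_2)^2\le4H^2(b+\sigma)=4H^2b+8\epsilon_K^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix a real $K_0\ge1$ and let $B=\max\{\beta(K_0),\epsilon_{K_0}\}$. Let $K\ge1$ be the smallest power of two with $\epsilon_K\ge B$. Then $K\ge K_0$, $\beta(K)\le\epsilon_K$ and $\epsilon_K^2\le2B^2$. We show that $\|\wh q-q^\pi\|_{2,\nu}^2\le544B^2$ with probability at least $1-\delta$. If $K\notin\Kc$, then $\epsilon_K\ge H$ and this is trivial.

Otherwise $u=(w_\nu^\pi/K)\wedge3$ belongs to $\U$. We have $Kd^D\circ u\le d_\nu^\pi$, with equality wherever $u<3$. The flow equation then gives $\iota_{u,K}\le d_\nu^\pi$, which proves (C1). The minimizer $\tau$ in Eq.\eqref{eq:beta} satisfies $\tau\le\beta(K)^2\le\epsilon_K^2$, so
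\[
H\,\iota_{u,K}[\ell_K^{q^\pi,u}]\le H\,d_\nu^\pi[(Z_K-\epsilon_K^2)_+]\le H\,d_\nu^\pi[(Z_K-\tau)_+]\le\epsilon_K^2.
\]
This is (C2), and Theorem~\ref{thm:cert} applies. The infimum of $B$ over $K_0$ is positive and does not depend on the data. Since $544<24^2$, it suffices to take $K_0$ close enough to optimal.\qed

\subsection{Proof of Corollary~\ref{cor:cov}}
In (i), $\beta(C)=0$. In (ii), $|e^\pi|\le C/K$ on $\{w_\nu^\pi>K\}$, so $\beta(K)\le C/K$. Take $K=\max\{1,(C^2n/(H^3L))^{1/3}\}$.\qed

\subsection{Proof of Proposition~\ref{prop:reg}}
There is one action, and the states are $x_0,g_0,g_1$. Both $\nu$ and $d^D$ are concentrated on $x_0$. In MDP $i\in\{0,1\}$, the state $x_0$ pays $0$ and moves to $g_i$, while $g_0$ and $g_1$ are absorbing and both pay $i$. Thus $q^\pi=i\cdot(\gamma H,H,H)$ and $w_\nu^\pi=(1-\gamma,\infty,\infty)$. Let $\Q$ and $\W$ consist of these functions, and let $\wt q=(0,0,H)$. In MDP $i$ the model is exact at $g_i$, and $g_{1-i}$ is unreachable.

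Both members of $\Q$ have zero TD error on every sample from either MDP. The choice between them is therefore made by $F$ and the tie-breaking order, and is the same in the two MDPs. They differ by $\gamma H$ at $x_0$.\qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
All MDPs below have one action and deterministic rewards.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $a_K=\sqrt{KH^3k/n}$, and let $\epsilon^*$ be the minimum in the statement, which we may assume is positive. If $\beta_\rho(1)\le a_1$, take $K=1$ and $\epsilon=\beta_\rho(1)$. Otherwise let $K$ be the largest power of two with $\beta_\rho(K)\ge a_K$, and take $\epsilon=a_K$; then $\epsilon^*\le a_{2K}$. In both cases,
\[
\epsilon^*/\sqrt2\le\epsilon\le\min\{\beta_\rho(K),a_K\}.
\]

\para{Construction} Let $\lambda\le H\rho$ attain the maximum defining $\beta_\rho(K)^2$. Write $(\bar w_j,\bar e_j)$ for its atoms and $\lambda_j$ for their masses. Define
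\[
\eta_j=\frac{\epsilon\,\bar e_j\,\I[\bar w_j>K]}{8H\beta_\rho(K)}\le\frac18,\qquad\text{so that}\qquad\sum_j\lambda_j\eta_j^2=\frac{\epsilon^2}{64H^2}.
\]
The initial states are $x=(j,l,s)$, with block $l\in\{1,\dots,k\}$ and sign $s\in\{\pm1\}$. They pay $0$ and have $\nu(x)=\lambda_j/(2k)$ and $d^D(x)=\nu(x)/(H\bar w_j)$. Two absorbing states $o_0,o_1$ pay $0$ and $1$. They share the remaining data mass equally, so each has at least $\frac38$.

In the MDP indexed by $\varsigma\in\{\pm1\}^k$, the state $(j,l,s)$ moves to $o_1$ with probability $\frac12+s\varsigma_l\eta_j$, and otherwise to $o_0$. The model is exact on $o_0,o_1$ and equals $\gamma H/2$ elsewhere. Hence $e^\pi(j,l,s)=\gamma Hs\varsigma_l\eta_j$.

The two signs $s$ cancel, so $d_\nu^\pi(o_0)=d_\nu^\pi(o_1)=\gamma/2$ for every $\varsigma$. The ratio is therefore the same in all these MDPs. Let $\W$ contain this ratio and $\Q$ the $2^k$ value functions. The states with first coordinate $j$ have total occupancy $\lambda_j/H$, which is at most the mass of that atom under $\rho$. On them $w_\nu^\pi=\bar w_j$ and $|e^\pi|\le\bar e_j$. The absorbing states have $w_\nu^\pi\le2$ and $e^\pi=0$, so they can be coupled with the rest of $\rho$. Every instance is thus dominated by $\rho$.

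\para{Testing} We use Assouad's argument. For $\eta\le\frac18$, the KL divergence between Bernoulli laws with means $\frac12\pm\eta$ is at most $4\eta^2/(\frac14-\eta^2)\le18\eta^2$. Flipping one sign $\varsigma_l$ therefore changes the law of the data by KL divergence at most
\[
18n\sum_j\frac{\lambda_j\eta_j^2}{kHK}=\frac{18}{64}\cdot\frac{\epsilon^2}{a_K^2}\le\frac12.
\]
By Pinsker's inequality the total variation distance is at most $\frac12$.

Given $\wh q$, decode each $\varsigma_l$ by choosing the nearer value function in $L^2(\nu)$ on block $l$. Under uniform $\varsigma$, each sign is wrong with probability at least $\frac14$. The fraction of wrong signs lies in $[0,1]$ and has mean at least $\frac14$, so it is at least $\frac18$ with probability at least $\frac17$. Each wrong sign contributes at least $\gamma^2\epsilon^2/(64k)$ to the squared error. On this event,
\[
\|\wh q-q^\pi\|_{2,\nu}^2\ge\gamma^2\epsilon^2/512\ge(\epsilon^*/64)^2.
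\]
Some fixed $\varsigma$ gives this event probability at least $\frac17$.\qed

\subsection{Proof of Theorem~\ref{thm:hidden}}
Let $N=3n^2$, $V=1/(1-\gamma^2)$ and $\chi=(1-\gamma^2)/\gamma^2$. Then $\gamma V\le H/2\le V$ and $\chi\le\min\{\frac12,3/H\}$.

\para{Dynamics} The states are $x_0,g_0,g_1,o_0,o_1$ and a set $\mathcal Y$ of size $2N$. Let $\nu$ be concentrated on $x_0$. Let $d^D$ put mass $\frac12$ on $x_0$ and spread mass $\frac12$ uniformly over $\mathcal Y$. An instance is indexed by $i\in\{0,1\}$ and $S\subset\mathcal Y$ with $|S|=N$. Write $S^c=\mathcal Y\setminus S$. The transitions are as follows.
\begin{itemize}[nosep]
\item $x_0$ moves to a uniform state of $S$.
\item States of $S$ move to $g_i$, and states of $S^c$ move to $g_{1-i}$.
\item $g_i$ moves to a uniform state of $S^c$ with probability $\chi$, and otherwise to $o_i$.
\item $g_{1-i}$ moves to a uniform state of $S^c$, and $o_0,o_1$ are absorbing.
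\end{itemize}
The expected discounted number of visits is $\gamma$ for $S$, and $\chi\gamma^3V=\gamma$ for $S^c$. In every instance, therefore, $w_\nu^\pi$ equals $2(1-\gamma)\le1$ at $x_0$, equals $4\gamma(1-\gamma)\le1$ on $\mathcal Y$, and is infinite elsewhere.

\para{Indistinguishability} In both parts the reward is a fixed constant on $\{x_0\}\cup\mathcal Y$. A sample then consists of one element of $\mathcal Y$ and a type: it starts at $x_0$, ends at $g_0$, or ends at $g_1$. The types have probabilities $\frac12,\frac14,\frac14$ in every instance.

Fix $i$ and draw $S$ uniformly. Given the types, the law of the $n$ observed elements is invariant under permutations of $\mathcal Y$. They are distinct except with probability at most $n^2/(2N)$. When they are distinct, they form a uniform tuple of distinct elements, whatever $i$ is. The data laws for $i=0$ and $i=1$ are thus within total variation $\frac13$, and any test for $i$ errs with probability at least $\frac13$ on some instance. It remains to choose rewards so that $q^\pi(x_0)$ depends only on $i$, with a gap of at least $2H/9$.

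\para{Part (a)} Let $x_0$ and $\mathcal Y$ pay $0$, let $g_0$ and $g_1$ both pay $i$, and let $o_j$ pay $j\gamma/(1+\gamma)$. Using $1+\gamma^2V=V$, the Bellman equations are solved by
\[
q^\pi(x_0)=i\gamma^2V,\qquad q^\pi|_{\mathcal Y}=i\gamma V,\qquad q^\pi(g_0)=q^\pi(g_1)=iV,\qquad q^\pi(o_j)=j\gamma V.
\]
This does not depend on $S$, so there are two value functions, and the gap at $x_0$ is $\gamma^2V\ge H/3$. Set $\wt q(g_j)=jV$, $\wt q(o_j)=j\gamma V$, and $\wt q=0$ elsewhere. The first uncovered state is always $g_i$, where the model is exact. The only uncovered state where it is wrong is $g_{1-i}$, which is reached with probability $\chi\le3/H$.

\para{Part (b)} Let $s_j=2j-1$ and $M=\frac{\gamma V(1+\chi)}{3(1-\chi)}\le H/2$. Let $x_0$ and $\mathcal Y$ pay $\frac12$, let $g_j$ pay $\frac12+s_j/3$, and let $o_j$ pay $\frac12+s_jM/H$. Substitution in the Bellman equations shows that $q^\pi-H/2$ equals
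\[
s_jM\ \text{at }o_j,\qquad \tfrac13s_jV\ \text{at }g_j,\qquad \tfrac13s_i\gamma V\ \text{on }S,\qquad -\tfrac13s_i\gamma V\ \text{on }S^c,\qquad \tfrac13s_i\gamma^2V\ \text{at }x_0.
\]
The values at the four uncovered states do not depend on $(i,S)$, so one model is exact on them in every instance. The gap at $x_0$ is $\frac23\gamma^2V\ge2H/9$.\qed

\end{document}
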